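\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\estab}{\epsilon_n^{\mathrm{stab}}}
\newcommand{\esel}{\epsilon_n^{\mathrm{sel}}}
\newcommand{\rsel}{\rho_n^{\mathrm{sel}}}

\begin{document}
\title{The Radius of Stability of Likelihood Adaptively Modified Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Li and Ying proved that likelihood adaptively modified penalties give an estimator that has the oracle property and is stable under infinitesimal changes of the data. Their theorem assumes a fixed dimension and a criterion that is convex near the true parameter. We remove the convexity assumption. For generalized linear models with bounded variance, we then let the dimension grow almost exponentially and determine how large an adversarial change of the data the estimator can withstand. The radius of correct selection and the radius of uniqueness are described by two deterministic variational problems, with upper and lower bounds that identify the leading constant. The radius of uniqueness has a phase transition in the concavity of the penalty, and in high dimensions it can have any order between the penalty level and one. The results also apply to the minimax concave penalty.
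\end{abstract}

\section{Introduction}

Penalized likelihood selects variables and estimates their coefficients in one step. The LASSO \citep{T96} does so through a convex program, at the price of a bias. Concave penalties such as SCAD \citep{FL01} and MCP \citep{Z10} remove the bias, but the criterion may have several local minimizers, and the estimate may jump when the data change. \citet{B96} drew attention to the statistical cost of such instability.

\citet{FLY13} introduced the likelihood adaptively modified penalties (LAMP) and a formal notion of stability. They perturb the data matrix by $\mE$, with $\|\mE\|/\sqrt n<\epsilon$ in Frobenius norm, and require the set of all resulting local minimizers to shrink to a point as $\epsilon\to0$. Their Theorem~1 establishes this \emph{strong asymptotic stability}, along with consistency, selection consistency and asymptotic normality. The number $p$ of covariates is fixed, and their Condition (C9) makes the criterion convex near the truth. Since $\epsilon\to0$ before $n\to\infty$, the theorem does not say how large a perturbation is harmless.

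For unperturbed data, the high-dimensional theory is well developed. Oracle properties of particular local solutions appear in \citet{FLv11}, \citet{ZZ12}, \citet{FXZ14} and \citet{FZ19}. Closest to our work are \citet{LW15,LW17}, who treat all stationary points in an $L_1$ ball. For generalized linear models with $q$ signals, \citet{LW17} show that the oracle estimator is the only stationary point if $n\gtrsim q^3\log p$ and the concavity of the penalty is below a curvature constant of the loss.

For perturbed data, \citet{BBH23} and \citet{CHNS24} prove local Lipschitz properties of least squares with convex penalties. \citet{BCH23} study the entrywise distance from the data to a change in the LASSO support. They bound it from below for Gaussian designs and obtain limit laws for a single observation. \citet{MH22} give sufficient conditions for support recovery by the LASSO under attack, and \citet{ZMSX19} do so for uniqueness of nonconvex M-estimators under gross errors. The perturbations considered here are of the type called joint Wasserstein contamination by \citet{CD23}, who compute minimax risks of estimation. To our knowledge, the size of the smallest perturbation that destroys uniqueness or correct selection for a concave penalized likelihood has not been determined, even in order of magnitude.

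Our objective is to determine it. We first show that the theorem of \citet{FLY13} holds without (C9). For models with bounded variance, including logistic regression, we then extend all four of its conclusions to diverging $p$ and $q$ and to perturbations of explicit size. We show that the size allowed for stability is optimal in order, even for global minimizers. Finally, we obtain the leading constants of the two radii. Two ideas are borrowed. Measuring stability by the distance to a degenerate problem is the theme of the radius theorems of \citet{DLR03}. The Gram matrix of the data gradients of an estimating function, which supplies our metric, occurs in the Wasserstein profile function of \citet{BKM19}.

Section 2 describes the model and the penalties. Section 3 defines the radii and states the theorems. Section 4 works out examples, and Section 5 discusses what remains open. Auxiliary results and all proofs are in the Appendix.

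\section{Likelihood adaptively modified penalty}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The coordinates of $X$ are indexed by $0,\dots,p$, and coordinate $0$ equals one. Given $X$, the response has density $\exp[\{y\xi-g(\xi)\}/\varphi]$ with respect to a fixed measure, where $\xi=X^T\theta^*$ and $g''>0$. Neither $g$ nor $\varphi$ depends on $n$. Write $\theta=(\alpha,\beta^T)^T$ and
\[
S=\{j\ge1:\theta_j^*\ne0\},\quad S_0=S\cup\{0\},\quad q=|S|,\quad
\zeta=\min_{j\in S}|\theta^*_j|,\quad \mR=\E\{g''(\xi)XX^T\}.
\]
Indices outside $S_0$ are called null. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For arrays with $n$ rows, $\|\cdot\|_n=\|\cdot\|/\sqrt n$, with inner product $\langle\cdot,\cdot\rangle_n$. The notation $a_n\ll a_n'$ means $a_n/a_n'\to0$.

The criterion, defined on a compact convex set $\Theta$ with $\theta^*$ in its interior, is
\[
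M(\theta)=L(\theta)+\sum_{j=1}^pp_\lambda(|\theta_j|),\qquad
L(\theta)=\frac1n\sum_{i=1}^n\{g(X_i^T\theta)-Y_iX_i^T\theta\}.
\]
The oracle estimator $\theta^o$ minimizes $L$ over the points of $\Theta$ supported on $S_0$. The LAMP with parameters $\lambda,\lambda_0>0$ and $\alpha_1\le0$ is given by $p_\lambda(0)=0$ and
\[
p_\lambda'(t)=\lambda w(t/\lambda),\qquad w(t)=g'(\alpha_1-\lambda_0t)/g'(\alpha_1).
\]
We use only the following property of $w$, which may depend on $n$.
\begin{enumerate}
\item[(A1)] The function $w:[0,\infty)\to[0,1]$ is convex and nonincreasing, $w(0)=1$, and the maximal concavity $\kappa=-w'(0+)$ is finite.
\end{enumerate}
Condition (C7) of \citet{FLY13} requires $g'$ to be positive and $g''$ increasing to the left of $\alpha_1$. It implies (A1) with $\kappa=\lambda_0g''(\alpha_1)/g'(\alpha_1)$.

\emph{Sigmoid penalty.} The logistic LAMP with $\alpha_1=0$ has $w(t)=2/(1+e^{\lambda_0t})$ and $\kappa=\lambda_0/2$.

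\emph{Poisson penalty.} Here $w(t)=e^{-\lambda_0t}$ and $\kappa=\lambda_0$.

\emph{MCP.} This penalty also satisfies (A1), with $w(t)=(1-\kappa t)_+$.

By $w'$ we mean the left derivative, with $w'(0)=-\kappa$. Convexity gives, for $t\ge0$ and $t_0>0$,
\begin{equation}\label{pen}
p_\lambda'(t)\ge\lambda-\kappa t,\qquad
p_\lambda'(t)\le p_\lambda'(t_0)+\frac{\lambda|t-t_0|}{t_0},\qquad
-\min\Big(\kappa,\frac\lambda t\Big)\le w'\Big(\frac t\lambda\Big)\le0 .
\end{equation}

\begin{definition}
A \emph{state} is a pair $(\theta,z)$ of vectors in $\mathbb R^{p+1}$ such that $z_0=0$ and, for $j\ge1$,
\[
z_j=\sgn(\theta_j)p'_\lambda(|\theta_j|)\ \text{ if }\theta_j\ne0,\qquad |z_j|\le\lambda\ \text{ if }\theta_j=0 .
\]
A point $\theta\in\Theta$ is \emph{stationary} if there is a state $(\theta,z)$ with $\{\nabla L(\theta)+z\}^T(\theta'-\theta)\ge0$ for all $\theta'\in\Theta$.
\end{definition}

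Every local minimizer of $M$ on $\Theta$ is stationary, so stationary points exist. At an interior stationary point, $z=-\nabla L(\theta)$.

\section{Theoretical properties}

\subsection{Asymptotic stability}

A perturbation $\mE$ is an $n\times(p+1)$ matrix that is added to the $p$ covariates and the response. It may depend on the data in any way, and its \emph{size} is $\|\mE\|_n$. Covariates may be moved freely. For responses we treat two conventions at once. Either they are integers and must remain integers ($\iota=0$), or they too may be moved freely ($\iota=1$). When $\iota=0$, the perturbations we construct leave the responses unchanged, so the results are the same if binary responses must remain binary. The perturbed loss and criterion are $L_\mE$ and $M_\mE$.

\begin{definition}[Radii of stability and selection]
\begin{align*}
\estab&=\inf\{\|\mE\|_n: M_\mE\text{ has more than one stationary point}\},\\
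\esel&=\inf\{\|\mE\|_n: M_\mE\text{ has a stationary point with }\sgn(\beta)\ne\sgn(\beta^*)\}.
\end{align*}
\end{definition}

Strong asymptotic stability means that, with probability tending to one, the diameter of the set of all local minimizers of all $M_\mE$ with $\|\mE\|_n<\epsilon$ tends to zero with $\epsilon$. It holds as soon as $M$ has a unique stationary point with probability tending to one. Indeed, the states with $\theta\in\Theta$ form a compact set, so any limit of stationary points of $M_{\mE}$ as $\mE\to0$ is stationary for $M$. A positive lower bound on $\estab$ is thus a quantitative form of this property.

\subsection{Asymptotic properties}

We begin in the setting of \citet{FLY13}. The first two displayed conditions below are their (C6) and (C8). Their (C9), which in particular keeps $\kappa$ bounded, is replaced by a condition that lets $\kappa$ diverge.

\begin{theorem}\label{thm:fixed}
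Let $p$, $\Theta$ and the law of $(X,Y)$ be fixed. Assume (A1) and
\begin{gather*}
\max_{0\le k\le3}\sup_{\theta\in\Theta}\E\{\|X\|^k|g^{(k)}(X^T\theta)|\}<\infty,\qquad
\inf_{\theta\in\Theta}\lambda_{\min}[\E\{g''(X^T\theta)XX^T\}]>0;\\
\lambda\to0,\qquad\sqrt n\lambda\to\infty,\qquad\sqrt n\lambda w(\zeta/\lambda)\to0;\\
\kappa\ll\sqrt n\lambda .
\end{gather*}
With probability tending to one, $M$ has a unique stationary point $\hat\theta$, and $\sgn(\hat\beta)=\sgn(\beta^*)$. Strong asymptotic stability holds, and $\sqrt n(\hat\theta-\theta^*)_{S_0}\to N(0,\varphi\mR_{S_0S_0}^{-1})$ in distribution.
\end{theorem}

From now on $p$, $\theta^*$ and the law of $X$ may depend on $n$. We assume the following for a constant $K\ge1$.
\begin{enumerate}
\item[(A2)] $0<g''\le K$ and $|g'''|\le K$ on $\mathbb R$.
\item[(A3)] $\E\exp\{(u^TX)^2/K^2\}\le2$ for every unit vector $u$, and $\lambda_{\min}(\mR)\ge1/K$.
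\item[(A4)] $1\le q<p$ and $\|\beta^*\|\ge1/K$. The set $\Theta$ is a Euclidean ball centered at zero, with radius at least $\|\theta^*\|+1/K$ and at most $K$.
\item[(A5)] $\kappa\le K$, $\ \sqrt{(\log p)/n}+q/n\ll\lambda\ll\zeta$, and $b_n:=\sqrt q\,\lambda\,w(\zeta/\lambda-1)\ll\lambda$.
\end{enumerate}

\begin{remark}
Condition (A2) holds for linear, logistic and binomial regression. For fixed $\lambda_0$, the sigmoid and Poisson penalties satisfy $b_n\ll\lambda$ when $\zeta\gg\lambda\log(2q)$. For MCP with fixed $\kappa>0$, $b_n=0$ eventually. There is no irrepresentable condition and no $L_1$ constraint, and $\kappa$ may exceed every eigenvalue of $\mR$. For fixed $q$ and $\zeta$, any $p$ with $\log p\ll n$ is allowed.
\end{remark}

The penalty has appreciable curvature only near the origin. An adversary must spend about $\lambda$ to activate a null coordinate, and about $|\theta_j^*|$ to bring signal $j$ near the origin. For $A\subset\{1,\dots,p\}$, let $I_A$ be the diagonal matrix with ones on $A$ and zeros elsewhere. For real $\delta$ put
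\begin{gather*}
\nu(A)=\Big\{\sum_{j\in A}\max(\lambda,|\theta_j^*|)^2\Big\}^{1/2},\\
d_n(\delta)=\min\big\{\nu(A):\lambda_{\min}\{(\mR-\kappa I_A)_{S_0\cup A,\,S_0\cup A}\}\le\delta\big\},
\end{gather*}
with $\min\emptyset=\infty$. Thus $d_n(0)$ is the cost of the cheapest set of coordinates on which strict convexity can be lost. It is a weighted version of the sparse convexity condition of \citet{Z10} and \citet{ZZ12}; see also the diagnostics of \citet{BH11}. For $\delta<1/K$ the empty set does not qualify, so $d_n(\delta)\ge\lambda$.

Below, $c$ and $C$ are positive constants that depend only on $K$, $g$ and $\varphi$, and $c_\delta$ may also depend on $\delta$. Their values can change between occurrences.

\begin{theorem}\label{thm:order}
Assume (A1)--(A5) and fix $0<\delta\le1/(2K)$. With probability tending to one, (a)--(c) hold simultaneously for all perturbations.
\begin{enumerate}
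\item[(a)] (Estimation and selection) If $\epsilon=\|\mE\|_n\le c$, every stationary point $\theta$ of $M_\mE$ satisfies
\[
\|\theta-\theta^o\|\le C(\epsilon+b_n),\qquad
\#\{j\ge1:\sgn(\theta_j)\ne\sgn(\theta_j^*)\}\le C\epsilon^2/\lambda^2 .
\]
\item[(b)] (Stability) If $\|\mE\|_n\le\min\{c\,d_n(\delta),c_\delta\}$, then $M_\mE$ has a unique stationary point $\hat\theta(\mE)$. For any two such perturbations,
\[
\|\hat\theta(\mE)-\hat\theta(\mE')\|\le C\delta^{-1}\|\mE-\mE'\|_n .
\]
\item[(c)] (Instability) If $d_n(-\delta)\le c_\delta$, there is a perturbation of the covariates alone, of size at most $C\,d_n(-\delta)$, for which $M_\mE$ has two distinct global minimizers.
\end{enumerate}
Moreover, $\|\theta^o-\theta^*\|=O_p(\sqrt{q/n})$, and the following holds.
\begin{enumerate}
\item[(d)] (Normality) Suppose $q^2\ll n$, $b_n\ll n^{-1/2}$ and $\|\mE\|_n=o_p(n^{-1/2})$. For deterministic unit vectors $a\in\mathbb R^{S_0}$,
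\[
\sqrt n\,a^T\{\hat\theta(\mE)-\theta^*\}_{S_0}\big/(\varphi\,a^T\mR_{S_0S_0}^{-1}a)^{1/2}\to N(0,1)\quad\text{in distribution}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For every bounded concavity, uniqueness and correct selection survive all perturbations of size $c\lambda$. Parts (b) and (c) give the order of the radius of uniqueness up to the margin $\delta$. This order is the same for stationary points, local minimizers and global minimizers.
\end{remark}

\begin{remark}\label{rem:poisson}
Condition (A2) cannot simply be dropped. Take Poisson regression with fixed $p$ and Gaussian covariates, and replace the covariates of the first observation by $2(\log n)\beta^*/\|\beta^*\|^2$. This perturbation has size $O_p(n^{-1/2}\log n)$. On a small fixed ball around $\theta^*$, the first linear predictor exceeds $1.5\log n-O(1)$. The contribution of that observation to the derivative of $L_\mE$ along $(0,\beta^*)$ tends to infinity uniformly on the ball, while the others contribute $O_p(1)$. So the ball contains no stationary point, and (a) fails.
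\end{remark}

\subsection{The leading constants}

Let $\sigma^2=\varphi\E g''(\xi)$ and
\[
\mG=\sigma^2I_{\{1,\dots,p\}}+\E\big[\{\|\beta^*\|^2g''(\xi)^2+\iota\}XX^T\big].
\]
This is the Gram matrix of the derivatives of $X\{Y-g'(X^T\theta^*)\}$ with respect to the freely movable entries of an observation. For a state $(\theta,z)$ define
\begin{align*}
B=B(\theta,z)&=\{0\}\cup\{j\ge1:\theta_j\ne0\text{ or }|z_j|=\lambda\},\\
\Lambda(\theta,z)&=\lambda_{\min}\big([\mR+\diag\{0,w'(|\theta_1|/\lambda),\dots,w'(|\theta_p|/\lambda)\}]_{BB}\big),\\
\Gamma(\theta,z)&=\|\mG^{-1/2}\{\mR(\theta-\theta^*)+z\}\| .
\end{align*}
Here $\Lambda$ is the least curvature at the state, and $\Gamma$ is the price of making the state stationary in the linearized population problem. Put
\[
\rho_n(\delta)=\inf\{\Gamma(\theta,z):\Lambda(\theta,z)\le\delta\},\qquad
\rsel=\inf\{\Gamma(\theta,z):\sgn(\beta)\ne\sgn(\beta^*)\}.
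\]
Both infima run over states, and both are deterministic.

\begin{theorem}\label{thm:exact}
Assume (A1)--(A5).
\begin{enumerate}
\item[(a)] For large $n$, $c\lambda\le\rsel\le C\lambda$. Moreover, $\esel/\rsel\to1$ in probability.
\item[(b)] Fix $0<\delta\le1/(2K)$. With probability tending to one,
\[
\estab\ge\min\{(1-\delta)\rho_n(\delta),\,c_\delta\},
\]
and, whenever $\rho_n(-\delta)\le c_\delta$,
\[
\estab\le(1+\delta)\rho_n(-\delta).
\]
For large $n$, $\rho_n(\delta)\ge c\,d_n(2\delta)$ and $\rho_n(-\delta)\le C\,d_n(-\delta)$.
\end{enumerate}
\end{theorem}

The next section shows that the radius changes order at a critical concavity, which is the reason for the margin $\delta$. It also gives two general settings in which the bounds in (b) meet as $\delta\to0$.

\section{Examples}

\subsection{Fixed dimension with arbitrary correlation}

Let $H$ be the Schur complement of $\mR_{S_0S_0}$ in $\mR$. Up to the factor $\varphi$, it is the efficient information for the null coefficients.

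\begin{corollary}\label{cor:fixed}
Assume (A1)--(A5), with $p$, $w$ and the law of $(X,Y)$ fixed.
\begin{enumerate}
\item[(a)] If $\kappa<\lambda_{\min}(H)$, then $\estab$ exceeds a positive constant with probability tending to one.
\item[(b)] If $\kappa>\lambda_{\min}(H)$, then $\estab/\lambda$ lies between two positive constants with probability tending to one. Suppose also that $w'$ is continuous and strictly increasing, and that $\kappa$ is not one of the finitely many eigenvalues of principal submatrices of $H$. Then $\estab/\rho_n(0)\to1$ in probability.
\end{enumerate}
\end{corollary}

The sigmoid and Poisson penalties satisfy the condition on $w'$. So a convexity condition such as (C9) does not decide whether the estimator is stable. What convexity decides is whether the radius has order one or order $\lambda$, and the threshold is $\lambda_{\min}(H)$.

\subsection{High dimension with uncorrelated null covariates}

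\begin{corollary}\label{cor:iso}
Assume (A1)--(A5) with $w$ fixed. Let the vector of null covariates be independent of the signal covariates, with mean zero and identity covariance. Suppose that $\E g''(\xi)\to\eta$ and $\sigma^2+\|\beta^*\|^2\E g''(\xi)^2+\iota\to\gamma^2$ with $\gamma>0$. Then
\[
\frac{\esel}{\lambda}\to\frac1\gamma\min_{t\ge0}\{\eta t+w(t)\}\quad\text{in probability}.
\]
If $\kappa>\eta$, then $\estab/\lambda$ has the same limit. If $\kappa<\eta$, then $\estab/\zeta$ exceeds a positive constant with probability tending to one.
\end{corollary}

The minimum equals $1$ when $\kappa\le\eta$. When $\kappa>\eta$, it equals
\[
\begin{array}{ll}
\displaystyle 1-s+\frac{\eta}{\lambda_0}\log\frac{1+s}{1-s},\quad s=\sqrt{1-2\eta/\lambda_0},&\text{for the sigmoid penalty},\\[3mm]
(\eta/\lambda_0)\{1+\log(\lambda_0/\eta)\}&\text{for the Poisson penalty},\\[2mm]
\eta/\kappa&\text{for MCP}.
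\end{array}
\]

\subsection{Intermediate orders}

Keep the setting of Corollary~\ref{cor:iso}, with $\zeta$ bounded below and $\kappa=3\eta/4$. Change the null covariance to $I-vv^T/2$, where $v$ has $k$ entries equal to $k^{-1/2}$ and the rest zero. If a nonempty set $A$ of null indices contains $l$ of these $k$ indices, the least eigenvalue of $(\mR-\kappa I_A)_{AA}$ is $\eta\{1/4-l/(2k)\}+o(1)$. Hence, for small $\delta$ and $1\le k\ll\lambda^{-2}$, both $d_n(\delta)$ and $d_n(-\delta)$ have order $\lambda\sqrt k$. By Theorem~\ref{thm:order}, so does $\estab$. Every order between $\lambda$ and one therefore occurs, although the extreme eigenvalues of the design stay the same.

\section{Discussion}

The radii put a number on the balance between sparsity and stability that motivated LAMP. Concavity reduces the bias term $b_n$. In Corollary~\ref{cor:iso}, it costs nothing in the radius of selection until $\kappa$ reaches $\eta$. At that point the radius of uniqueness drops to the radius of selection, and beyond it the two decrease together.

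The results have limits. Theorems~\ref{thm:order} and~\ref{thm:exact} assume bounded variance, and Remark~\ref{rem:poisson} shows that Poisson regression behaves differently. The constants are obtained when $\lambda/\sqrt{(\log p)/n}$ diverges, however slowly, and not when this ratio is bounded. They concern stationary points; for minimizers we have determined only the order of the radius of uniqueness. If the perturbed covariates must stay in a restricted support, the lower bounds on the radii remain valid but the upper bounds may not. The behavior at critical values of $\kappa$ is left open.

\appendix
\section{General results}

We use three classical facts.
\begin{enumerate}
\item[(F1)] (Bernstein) The average of $n$ independent centered variables with sub-exponential norm at most $s$ exceeds $Cs(\sqrt{t/n}+t/n)$ in absolute value with probability at most $2e^{-t}$ \citep[Theorem 2.8.1]{V18}.
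\item[(F2)] (Brouwer) Let $\Phi$ be a continuous map from a closed ball centered at $0\in\mathbb R^k$ into $\mathbb R^k$. If $v^T\Phi(v)\ge0$ on the boundary, then $\Phi$ has a zero.
\item[(F3)] (Courant) A coercive $C^1$ function on $\mathbb R^k$ with two distinct strict local minimizers has a critical point that is not a local minimizer \citep[Theorem II.1.1]{S08}.
\end{enumerate}

In this section (A1)--(A5) hold and $n$ is large. Since $q\zeta^2\le K^2$, we have $\lambda\to0$ and $q\ll\lambda^{-2}$. Fix integers $m$ with
\[
\lambda^{-2}\ll m\ll n/\log p ,
\]
and call a vector \emph{sparse} if at most $m$ of its null coordinates are nonzero. The symbol $o(1)$ denotes a deterministic sequence tending to zero, uniformly over the perturbations and states concerned. The symbol $\omega(s)$ denotes a bound of the form $Cs^{1/4}+o(1)$, which may change between occurrences.

The eigenvalues of $\mR$ and $\mG$ lie in $[c,C]$. For the lower bound on $\mG$, note that $(u^T\mR u)^2\le\E\{g''(\xi)^2(u^TX)^2\}\,\E(u^TX)^2$. Also $\sigma^2=\varphi\mR_{00}\ge c$.

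Let $\mX$ be the design matrix, $\xi_i=X_i^T\theta^*$ and $r_i=Y_i-g'(\xi_i)$. For $u\in\mathbb R^{p+1}$, let $Du$ be the perturbation whose $i$th row has
\[
\text{covariate part }\ r_i(u_1,\dots,u_p)^T-g''(\xi_i)(X_i^Tu)\beta^*,\qquad\text{response part }\ \iota X_i^Tu .
\]

\begin{lemma}\label{lem:sample}
There is a deterministic $\tau=\tau_n\to0$ such that, with probability tending to one, the following hold for all sparse unit vectors $u,v$.
\begin{enumerate}
\item[(a)] $n^{-1}\sum_{i\in I}(X_i^Tu)^2\le C(|I|/n)^{1/2}+\tau$ for all $I\subset\{1,\dots,n\}$.
\item[(b)] Each of the following is at most $\tau$ in absolute value:
\[
u^T\{\nabla^2L(\theta^*)-\mR\}v,\quad \langle Du,Dv\rangle_n-u^T\mG v,\quad
\frac1n\sum_ir_ig''(\xi_i)X_i^Tu,\quad \|r\|_n^2-\sigma^2 .
\]
\end{enumerate}
\end{lemma}

A perturbation may move a few observations very far. The next lemma shows that the score can be linearized nonetheless.

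\begin{lemma}\label{lem:loss}
On the event of Lemma~\ref{lem:sample}, let $\theta\in\Theta$ be sparse, let $u,v$ be sparse unit vectors, and let $\mE,\mE'$ have size at most one. Put $\epsilon=\|\mE\|_n$ and $s=\epsilon+\|\theta-\theta^*\|$. Then
\begin{enumerate}
\item[(a)] $|u^T\nabla^2L_\mE(\theta)v|\le C$, and $u^T\nabla^2L_\mE(\theta)u\ge c$ if $\epsilon\le c$;
\item[(b)] $|u^T\{\nabla^2L_\mE(\theta)-\mR\}v|\le\omega(s)$;
\item[(c)] $|u^T\{\nabla L_\mE(\theta)-\nabla L_{\mE'}(\theta)\}|\le C\|\mE-\mE'\|_n$;
\item[(d)] $|u^T\{\nabla L_\mE(\theta)-\nabla L(\theta)\}+\langle Du,\mE\rangle_n|\le\epsilon\,\omega(s)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:oracle}
We have $\|\theta^o-\theta^*\|=O_p(\sqrt{q/n})$ and
\[
\|\theta^o-\theta^*\|_\infty+\|\nabla L(\theta^o)\|_\infty=O_p\{\sqrt{(\log p)/n}+q/n\}.
\]
For deterministic unit vectors $a\in\mathbb R^{S_0}$,
\[
a^T(\theta^o-\theta^*)_{S_0}=-a^T\mR_{S_0S_0}^{-1}\nabla_{S_0}L(\theta^*)+O_p(q/n).
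\]
\end{lemma}

After enlarging $\tau$, the following \emph{good event} has probability tending to one: the conclusions of Lemma~\ref{lem:sample} hold, $\nabla_{S_0}L(\theta^o)=0$, $\|\theta^o-\theta^*\|\le\tau$, and both supremum norms in Lemma~\ref{lem:oracle} are at most $\tau\lambda$. The remaining lemmas are deterministic statements on this event.

We record three consequences. Call $\theta^*$ and $\theta^o$ the two \emph{centers}. For a center $a$ and $j\in S$ we have $|a_j|\ge\zeta-\lambda$. So by \eqref{pen}, every state satisfies
\begin{equation}\label{zS}
\|z_S\|\le b_n+(2\lambda/\zeta)\|\theta-a\|,\qquad z^T(\theta-a)\ge-\|z_S\|\,\|\theta-a\| .
\end{equation}
The second inequality holds because $a_j=0$ and $z_j\theta_j\ge0$ for null $j$.

Next, let $\theta\in\Theta$ be sparse, $\Delta=\theta-\theta^o$ and $\epsilon=\|\mE\|_n\le1$. By Lemma~\ref{lem:loss}(a) and (c),
\begin{equation}\label{grad}
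\|\nabla_JL_\mE(\theta)\|\le\tau\lambda|J|^{1/2}+C(\epsilon+\|\Delta\|)\qquad\text{if }|J|\le m .
\end{equation}
Finally, suppose that $u$ is supported on a set $U$ and that $\epsilon+\|\Delta\|+\lambda|U\setminus S_0|^{1/2}\le s\le1$. Then $u$ is sparse and $|u^T\nabla L(\theta^o)|\le\tau s\|u\|$. Lemma~\ref{lem:loss}(b), integrated from $\theta^o$ to $\theta$, and Lemma~\ref{lem:loss}(d) give
\begin{equation}\label{lin}
\big|u^T\{\nabla L_\mE(\theta)-\mR\Delta\}+\langle Du,\mE\rangle_n\big|\le s\,\omega(s)\|u\| .
\end{equation}

The \emph{exposed set} of a state is
\[
A(\theta,z)=\{B(\theta,z)\setminus S_0\}\cup\{j\in S:|\theta_j-\theta_j^*|>|\theta_j^*|/2\}.
\]
It contains every index $j\ge1$ with a wrong sign, and $B\subset S_0\cup A$. For either center $a$, the definitions and \eqref{pen} give
\begin{equation}\label{exposed}
\begin{gathered}
\nu(A\cap S)\le4\|\theta-a\|,\qquad
\lambda\le|z_j|+\kappa|\theta_j|\quad(j\in A\setminus S),\\
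w'(|\theta_j|/\lambda)\ge-2\lambda/\zeta\quad(j\in S\setminus A).
\end{gathered}
\end{equation}
In particular, $\Lambda\ge1/K-2\lambda/\zeta$ if $A$ is empty.

\begin{lemma}\label{lem:stat}
Let $\epsilon=\|\mE\|_n\le c$, and let $\theta$ be stationary for $M_\mE$ with state $(\theta,z)$. Then $\theta$ is interior to $\Theta$, $\|\theta-\theta^o\|\le C(\epsilon+b_n)$, and $\nu\{A(\theta,z)\}\le C\epsilon$.
\end{lemma}

For a center $a$, put $\Gamma_a(\theta,z)=\|\mG^{-1/2}\{\mR(\theta-a)+z\}\|$. Thus $\Gamma=\Gamma_{\theta^*}$, and we write $\Gamma_o$ for $\Gamma_{\theta^o}$. The centers can be much farther apart than $\lambda$, but the next lemma lets us exchange them.

\begin{lemma}\label{lem:state}
Let $(\theta,z)$ be a state with nonempty exposed set $A$, and let $a,a'$ be the two centers in either order.
\begin{enumerate}
\item[(a)] $\lambda\le\nu(A)$ and $\nu(A)+\|\theta-a\|+\|z\|\le C\Gamma_a(\theta,z)$.
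\item[(b)] There is a state $(\theta',z')$ with $\sgn(\beta')=\sgn(\beta)$, the same set $B$ and a nonempty exposed set, such that
\[
\Gamma_{a'}(\theta',z')\le\{1+o(1)\}\Gamma_a(\theta,z),\qquad|\Lambda(\theta',z')-\Lambda(\theta,z)|\le o(1).
\]
\end{enumerate}
\end{lemma}

The last lemma converts perturbations into states and back, losing only a factor close to one.

\begin{lemma}\label{lem:corr}
Fix $0<\delta<1$, and let $(\theta,z)$ be a state with nonempty exposed set.
\begin{enumerate}
\item[(a)] Suppose that $\theta$ is stationary for $M_\mE$ with this state, and $\|\mE\|_n\le c_\delta$. Then there is a state $(\theta,\bar z)$ with $B(\theta,\bar z)\supset B(\theta,z)$ and $\Gamma_o(\theta,\bar z)\le(1+\delta)\|\mE\|_n$.
\item[(b)] Suppose that $\Gamma_o(\theta,z)\le c_\delta$. Then $\theta$ is an interior stationary point of $M_\mE$ for some perturbation with $\|\mE\|_n\le(1+\delta)\Gamma_o(\theta,z)$.
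\end{enumerate}
\end{lemma}

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
A sparse vector has at most $2m$ nonzero coordinates. Take a $1/4$-net of the unit sphere in each coordinate subspace of dimension $\min(2m,p+1)$. Together these nets have at most $N=\{9(p+1)\}^{2m}$ points, and $\log N\ll n$. Up to a constant factor, it suffices to bound the linear and bilinear forms on the nets.

For fixed $u$ and $I$ with $|I|=k$, Markov's inequality and (A3) show that $\sum_{i\in I}(X_i^Tu)^2>K^2(k\log2+t)$ has probability at most $e^{-t}$. Take $t=k\log(en/k)+k+2\log N$. Summed over $u$, $I$ and $k$, these probabilities are at most $1/N$. Since $x\log(e/x)\le2\sqrt x$ on $(0,1]$, part (a) follows.

By (A2), $\E(e^{tr_i}\mid X_i)\le\exp(\varphi Kt^2/2)$, so $r_i$ is sub-Gaussian. Each quantity in (b) is therefore an average of independent variables with sub-exponential norm at most $C$. They are centered because $\E(r_i\mid X_i)=0$ and $\E r_i^2=\sigma^2$. Apply (F1) with $t=3\log N$.
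\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Write the perturbed design as $\tilde\mX=\mX+W$, where column $0$ of $W$ vanishes, and the perturbed response vector as $Y+e$. Put $\tilde r=Y+e-g'(\tilde\mX\theta)$, so that $u^T\nabla L_\mE(\theta)=-\langle\tilde\mX u,\tilde r\rangle_n$. By Lemma~\ref{lem:sample},
\begin{equation}\label{basic}
\|\tilde\mX u\|_n+\|\tilde r\|_n\le C,\qquad\|\tilde\mX\theta-\mX\theta^*\|_n+\|\tilde r-r\|_n\le Cs .
\end{equation}
This gives the upper bound in (a). It also gives (c), since $\tilde\mX u$ and $\tilde r$ are $C$-Lipschitz functions of $\mE$.

For the lower bound in (a), note that $\|\mX u\|_n^2\ge u^T\nabla^2L(\theta^*)u/K\ge1/(2K^2)$. The set $I=\{i:|(\tilde\mX\theta)_i|>T\}$ has $|I|/n\le C/T^2$. By Lemma~\ref{lem:sample}(a), a large constant $T$ ensures that $n^{-1}\sum_{i\notin I}(X_i^Tu)^2\ge1/(4K^2)$. Hence, for $\epsilon\le1/(4K)$,
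\[
u^T\nabla^2L_\mE(\theta)u\ge\{1/(2K)-\epsilon\}^2\min_{|t|\le T}g''(t)\ge c .
\]

Next, any $\xi'\in\mathbb R^n$ with $\|\xi'-\mX\theta^*\|_n\le Cs$ satisfies
\begin{equation}\label{weights}
\frac1n\sum_i\{g''(\xi_i')-g''(\xi_i)\}^2(X_i^Tu)^2\le C(\sqrt s+\tau).
\end{equation}
Indeed, the indices with $|\xi_i'-\xi_i|\le\sqrt s$ contribute at most $Cs$. There are at most $Cns$ other indices, and Lemma~\ref{lem:sample}(a) applies to them. Recall that $s$ is bounded.

For (b), start from $u^T\nabla^2L_\mE(\theta)v=n^{-1}\sum_ig''\{(\tilde\mX\theta)_i\}(\tilde\mX u)_i(\tilde\mX v)_i$. Replacing $\tilde\mX u,\tilde\mX v$ by $\mX u,\mX v$ costs $C\epsilon$. Replacing the weights by $g''(\xi_i)$ costs $\omega(s)$, by \eqref{weights} and the Cauchy--Schwarz inequality. Now use Lemma~\ref{lem:sample}(b).

For (d), the mean value theorem gives $\xi_i'$ between $(\mX\theta)_i$ and $(\tilde\mX\theta)_i$ such that
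\[
-u^T\{\nabla L_\mE(\theta)-\nabla L(\theta)\}
=\langle Wu,\tilde r\rangle_n-\frac1n\sum_ig''(\xi_i')(X_i^Tu)(W\theta)_i+\langle\mX u,e\rangle_n .
\]
By \eqref{basic} and \eqref{weights}, replacing $\tilde r,\xi_i',\theta$ on the right by $r,\xi_i,\theta^*$ costs $\epsilon\omega(s)$. If $\iota=1$, the result is $\langle Du,\mE\rangle_n$. If $\iota=0$, the term $\langle\mX u,e\rangle_n$ remains. But then $e$ is an integer vector, so it has at most $n\epsilon^2$ nonzero entries, and Lemma~\ref{lem:sample}(a) gives $|\langle\mX u,e\rangle_n|\le\epsilon(C\epsilon+\tau)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Lemma~\ref{lem:loss}(a) gives $c\|\theta^o-\theta^*\|\le\|\nabla_{S_0}L(\theta^*)\|$, and the right side has second moment at most $Cq/n$. This proves the first claim. With probability tending to one, $\theta^o$ is thus interior and $\nabla_{S_0}L(\theta^o)=0$.

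For $v$ supported on $S_0$, let $Q(v)=\nabla L(\theta^*+v)-\nabla L(\theta^*)-\mR v$. Fix $a\in\mathbb R^{p+1}$ with $\|a\|\le C$. Taylor's formula gives
\[
|a^T\E Q(v)|\le K\,\E\{|a^TX|(v^TX)^2\}\le C\|v\|^2 .
\]
The increment of $a^T(Q-\E Q)$ between $v$ and $v'$ is an average of independent centered variables with sub-exponential norm at most $C\|v-v'\|$. For $k\ge1$, take a $2^{-k}s$-net of the ball $\|v\|\le s$ with logarithmic cardinality at most $Ckq$, and take $\{0\}$ for $k=0$. Link each point of the $k$th net to a nearest point of the preceding net. Apply (F1) at level $Ck(q+t)$ to these links and sum over $k$. For $t\ge1$, with probability at least $1-Ce^{-t}$,
\begin{equation}\label{chain}
\sup_{\|v\|\le s}|a^TQ(v)|\le Cs^2+Cs\big\{\sqrt{(q+t)/n}+(q+t)/n\big\}.
\end{equation}

Put $V=\nabla L(\theta^*)+Q(\theta^o-\theta^*)$. The score equation gives
\[
(\theta^o-\theta^*)_{S_0}=-\mR_{S_0S_0}^{-1}V_{S_0},\qquad
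\nabla_jL(\theta^o)=V_j-\mR_{jS_0}\mR_{S_0S_0}^{-1}V_{S_0}.
\]
Each coordinate to be bounded is therefore $a^TV$ for one of $p+1$ deterministic vectors with $\|a\|\le C$. By (F1), the maximum of $|a^T\nabla L(\theta^*)|$ over these vectors is $O_p\{\sqrt{(\log p)/n}\}$. Use \eqref{chain} with $s$ a large multiple of $\sqrt{q/n}$ and $t$ a large multiple of $\log p$. It bounds the remainders by $O_p(q/n+\sqrt{q\log p}/n)$, which proves the second claim. For a single vector, $t$ can be a large constant, and the remainder is $O_p(q/n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
\emph{Step 1: $\theta$ is sparse.} Let $F=\{j\ge1:0<|\theta_j|\le\lambda/(2K)\}$. On $F$ we have $|z_j|\ge\lambda/2$. Since $\|\theta\|\le K$, at most $C\lambda^{-2}$ nonzero coordinates lie outside $F$. Split $F$ into blocks of size $m$ in decreasing order of $|\theta_j|$. The Euclidean norm of each block after the first is at most $m^{-1/2}$ times the $L_1$ norm of the preceding block. So Lemma~\ref{lem:sample}(a) gives
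\begin{equation}\label{blocks}
\|\tilde\mX(\theta-\theta^*)\|_n\le C+Cm^{-1/2}\|\theta_F\|_1 .
\end{equation}
Stationarity, convexity of $L_\mE$, and \eqref{basic} at $\theta^*$ give
\[
\tfrac12\lambda\|\theta_F\|_1-K\lambda\sqrt q\le z^T(\theta-\theta^*)\le-\nabla L_\mE(\theta^*)^T(\theta-\theta^*)\le C\|\tilde\mX(\theta-\theta^*)\|_n .
\]
As $m^{-1/2}\ll\lambda$ and $\lambda\sqrt q\to0$, it follows that $\lambda\|\theta_F\|_1\le C$. Then the right side of \eqref{blocks} is bounded, so the perturbed residual at $\theta$ satisfies $\|\tilde r\|_n\le C$. Hence $\|\nabla_JL_\mE(\theta)\|\le C$ whenever $|J|\le m$.

Because $\Theta$ is a centered ball, $-\nabla L_\mE(\theta)=z+\mu\theta$ for some $\mu\ge0$. Thus $|\nabla_jL_\mE(\theta)|\ge\lambda/2$ on $F$. Every $J\subset F$ with $|J|\le m$ therefore has $|J|\le C\lambda^{-2}<m$. This forces $|F|\le C\lambda^{-2}$, and $\theta$ is sparse.

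\emph{Step 2: the error bound.} Let $\Delta=\theta-\theta^o$. By Lemma~\ref{lem:loss}(a), (c) and stationarity,
\[
c\|\Delta\|^2\le\Delta^T\{\nabla L_\mE(\theta)-\nabla L_\mE(\theta^o)\}\le-\sum_j\{z_j+\nabla_jL(\theta^o)\}\Delta_j+C\epsilon\|\Delta\| .
\]
A null index contributes at most $\{\tau\lambda-p'_\lambda(|\theta_j|)\}|\theta_j|$ to the right side. This is nonpositive if $|\theta_j|\le\lambda/(2K)$, and at most $2K\tau\theta_j^2$ otherwise. By \eqref{zS}, the indices in $S_0$ contribute at most $b_n\|\Delta\|+o(1)\|\Delta\|^2$. Hence $\|\Delta\|\le C(\epsilon+b_n)$. By (A4), $\theta$ is interior when $\epsilon\le c$, and then $z=-\nabla L_\mE(\theta)$.

\emph{Step 3: the exposed set.} For $J\subset A\setminus S$ with $|J|\le m$, \eqref{exposed} and \eqref{grad} give
\[
\lambda|J|^{1/2}\le\|z_J\|+\kappa\|\Delta\|\le\tau\lambda|J|^{1/2}+C(\epsilon+b_n).
\]
This rules out $|J|=m$, so it holds for $J=A\setminus S$. Together with \eqref{exposed}, it yields $\nu(A)\le C(\epsilon+b_n)$. If $A$ is nonempty, then $b_n\ll\lambda\le\nu(A)$, and $b_n$ can be absorbed in the left side.
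\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:state}]
(a) Let $\Delta=\theta-a$ and $h=\mR\Delta+z$, so that $\|h\|\le C\Gamma_a$. By \eqref{zS},
\[
h^T\Delta\ge\{1/K-o(1)\}\|\Delta\|^2-b_n\|\Delta\| .
\]
Hence $\|\Delta\|+\|z\|\le C(\Gamma_a+b_n)$. By \eqref{exposed}, $\nu(A)\le C(\|\Delta\|+\|z\|)$. Since $\nu(A)\ge\lambda\gg b_n$, we get $b_n\le o(1)\Gamma_a$, and (a) follows. For $a=\theta^*$ this argument does not involve the sample.

(b) Put $\theta_j'=\theta_j+a_j'-a_j$ for $j\in S_0\setminus A$, and $\theta'_j=\theta_j$ otherwise. On $S\setminus A$ the signs are unchanged and $|\theta_j'|\ge\zeta/4$. There $z'$ is determined by $\theta'$; elsewhere put $z'=z$. The set $B$ is unchanged, the new exposed set contains $A$, and $\Lambda$ changes by at most $4\lambda/\zeta$. By (a) and \eqref{zS},
\begin{gather*}
\|(\theta'-a')-(\theta-a)\|=\|(a'-a)_{A\cap S}\|\le\tau\nu(A)\le o(1)\Gamma_a,\\
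\|z'-z\|\le\|z_S\|+\|z_S'\|\le o(1)\Gamma_a .
\end{gather*}
The bound on $\Gamma_{a'}$ follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
Let $B=B(\theta,z)$ and $\Delta=\theta-\theta^o$. Let $\bar z$ minimize $\Gamma_o(\theta,\cdot)$ over the vectors that agree with $z$ on $B$ and have all other coordinates in $[-\lambda,\lambda]$. Put
\[
\bar\Gamma=\Gamma_o(\theta,\bar z),\qquad\bar B=B(\theta,\bar z)\supset B,\qquad u=\mG^{-1}(\mR\Delta+\bar z).
\]
The vector $u$ is the gradient of $\Gamma_o(\theta,\cdot)^2/2$ at $\bar z$. By optimality, $u^T(z-\bar z)\ge0$ and $u$ vanishes outside $\bar B$. By Lemma~\ref{lem:state}(a),
\begin{equation}\label{dual}
u^T\mG u=\bar\Gamma^2>0,\qquad\|u\|+\|\Delta\|+\lambda|\bar B\setminus S_0|^{1/2}\le C\bar\Gamma .
\end{equation}
So $u$ and $\theta$ are sparse when $\bar\Gamma$ is bounded.

(a) Let $\epsilon=\|\mE\|_n$. Lemma~\ref{lem:stat} gives $b_n\ll\lambda\le\nu\{A(\theta,z)\}\le C\epsilon$. Compare $\bar z$ with the vector that equals $z$ on $B$ and zero elsewhere. With Lemma~\ref{lem:stat} and \eqref{zS}, this gives
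\[
\bar\Gamma\le C\big(\|\Delta\|+\|z_S\|+\lambda|B\setminus S_0|^{1/2}\big)\le C\epsilon .
\]
Hence \eqref{lin} applies with $U=\bar B$ and $s=C\epsilon$. Since $z=-\nabla L_\mE(\theta)$,
\[
\bar\Gamma^2=u^T(\mR\Delta+\bar z)\le u^T\{\mR\Delta-\nabla L_\mE(\theta)\}\le\epsilon\|Du\|_n+\epsilon\,\omega(\epsilon)\bar\Gamma .
\]
By Lemma~\ref{lem:sample}(b), $\|Du\|_n\le\{1+o(1)\}\bar\Gamma$. Thus $\bar\Gamma\le\{1+\omega(\epsilon)\}\epsilon$, which proves (a).

(b) We have $\bar\Gamma\le\Gamma_o(\theta,z)\le c_\delta$, so $\theta$ is interior to $\Theta$ by \eqref{dual}. The perturbation $Du$ makes $\theta$ approximately stationary. We make it exactly stationary by two corrections.

Let $\delta'$ be a small constant multiple of $\delta$. For $v$ supported on $\bar B$ with $\|v\|\le\delta'\bar\Gamma$, put $\mE(v)=D(u+v)$. Its size is at most $(1+C\delta')\bar\Gamma$. Recall that $\mG u=\mR\Delta+\bar z$. By \eqref{lin} and Lemma~\ref{lem:sample}(b), every $U$ with $\lambda|U\setminus S_0|^{1/2}\le C\bar\Gamma$ satisfies
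\begin{equation}\label{approx}
\big\|\{\nabla L_{\mE(v)}(\theta)+\bar z+\mG v\}_U\big\|\le\bar\Gamma\omega(\bar\Gamma).
\end{equation}
Let $\Phi(v)=-\{\nabla L_{\mE(v)}(\theta)+\bar z\}_{\bar B}$. Then $v^T\Phi(v)\ge c\|v\|^2-\|v\|\bar\Gamma\omega(\bar\Gamma)$. This is positive on the sphere $\|v\|=\delta'\bar\Gamma$ if $c_\delta$ is small. By (F2), we can fix $v$ with $\Phi(v)=0$. The stationarity equations now hold on $\bar B$, which includes the intercept.

Write $y=\nabla L_{\mE(v)}(\theta)$ and $J=\{j\notin\bar B:|y_j|>\lambda\}$. Applying \eqref{grad} to subsets of $J$ of size at most $m$, as in Step 3 above, gives $\lambda|J|^{1/2}\le C\bar\Gamma$. For $j\in J$ put $t_j=\sgn(y_j)(|y_j|-\lambda)$. Since $|\bar z_j|\le\lambda$, \eqref{approx} with $U=J$ gives
\[
\|t\|\le\|(y+\bar z)_J\|\le C\delta'\bar\Gamma .
\]
Let $\tilde r$ be the residual at $\theta$ under $\mE(v)$. By \eqref{basic}, $\|\tilde r\|_n\ge\sigma/2$. For each $j\in J$, add $t_j\tilde r/\|\tilde r\|_n^2$ to column $j$ of the design. Since $\theta_j=0$ on $J$, the residual does not change. So $y_j$ becomes $y_j-t_j=\pm\lambda$ on $J$, and all other coordinates of the gradient stay the same. The point $\theta$ is now stationary. This correction has size $\|t\|/\|\tilde r\|_n\le C\delta'\bar\Gamma$, so the total size is at most $(1+C\delta')\bar\Gamma\le(1+\delta)\Gamma_o(\theta,z)$.
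\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $f(x)=\min\{1,\min_{\theta\in\Theta}g''(x^T\theta)\}/(1+\|x\|^2)>0$. Since $\mR$ is positive definite, so is $\E\{f(X)XX^T\}$. By the law of large numbers, there is $c_0>0$ such that $\nabla^2L\succeq c_0I$ throughout $\Theta$ with probability tending to one.

Let $\theta$ be stationary and $\Delta=\theta-\theta^*$. Strong convexity of $L$, the inequality $z_j\Delta_j\ge0$ for null $j$, and \eqref{pen} give
\[
c_0\|\Delta\|\le\|\nabla L(\theta^*)\|+\|z_S\|,\qquad
\|z_S\|\le\sqrt q\,\lambda w(\zeta/\lambda)+(\lambda/\zeta)\|\Delta\| .
\]
So $\Delta=O_p(n^{-1/2})$ and $z_S=o_p(n^{-1/2})$, uniformly over stationary points. In particular, these points are interior with probability tending to one.

The convex functions $v\mapsto n\{L(\theta^*+v/\sqrt n)-L(\theta^*)\}-\sqrt n\,v^T\nabla L(\theta^*)$ converge pointwise in probability to $v^T\mR v/2$, because the integral remainder in Taylor's formula has expected absolute value $O(n^{-1/2})$. For differentiable convex functions with a differentiable limit, convergence on a dense set implies locally uniform convergence of the gradients \citep[Theorems 10.8 and 25.7]{R70}. Applying this along almost surely convergent subsequences, we obtain
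\begin{equation}\label{fixedexp}
-z=\nabla L(\theta)=\nabla L(\theta^*)+\mR\Delta+o_p(n^{-1/2})
\end{equation}
uniformly over stationary points. Thus $z=O_p(n^{-1/2})$. A nonzero null coordinate would have $|z_j|\ge\lambda-\kappa\|\Delta\|=\lambda\{1-o_p(1)\}$, which is incompatible with $\sqrt n\lambda\to\infty$.

With probability tending to one, all stationary points therefore lie in the convex subset of $\Theta$ where $\sgn(\beta)=\sgn(\beta^*)$ and $\min_{j\in S}|\theta_j|\ge\zeta/2$. By \eqref{pen}, $M$ is strongly convex there with modulus $c_0-2\lambda/\zeta$. So the stationary point is unique, and strong asymptotic stability follows as explained in Section 3.1. The $S_0$ block of \eqref{fixedexp} and the central limit theorem give the normal limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
We work on the good event. Part (a) follows from Lemma~\ref{lem:stat}, since every wrong sign is exposed and $\lambda^2|A|\le\nu(A)^2$.

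(b) Let $\epsilon=\min\{c\,d_n(\delta),c_\delta\}$. Let $(\theta,z)$ and $(\theta',z')$ be stationary states for perturbations $\mE$ and $\mE'$ of size at most $\epsilon$, and let $A$ be the union of their exposed sets. By Lemma~\ref{lem:stat}, $\nu(A)\le C\epsilon<d_n(\delta)$ if $c$ is small. Both points are supported on $S_0\cup A$, so the segment between them consists of sparse vectors, and $u=\theta-\theta'$ satisfies $u^T(\mR-\kappa I_A)u\ge\delta\|u\|^2$.

The function $p_\lambda(|t|)+\kappa t^2/2$ is convex, so $(z_j-z_j')u_j\ge-\kappa u_j^2$ for every $j$. For $j\in S\setminus A$, the numbers $\theta_j,\theta_j'$ have the same sign and modulus at least $\zeta/2$, so $\kappa$ can be replaced by $2\lambda/\zeta$. By Lemma~\ref{lem:loss}(b) and (c),
\[
0=u^T\{\nabla L_\mE(\theta)+z-\nabla L_{\mE'}(\theta')-z'\}\ge\{\delta-\omega(\epsilon)\}\|u\|^2-C\|\mE-\mE'\|_n\|u\| .
\]
For small $c_\delta$ we have $\omega(\epsilon)\le\delta/2$, which gives the Lipschitz bound. Taking $\mE'=\mE$ gives uniqueness.

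(c) Let $A$ attain $d=d_n(-\delta)\ge\lambda$. We show that a global minimizer that was always unique could be steered onto a point of negative curvature. For $h$ supported on $S\cup A$, let $\mE(h)$ add $h_jr/\sigma^2$ to column $j$ of the design. Its size is at most $C\|h\|$. By Lemma~\ref{lem:sample}(b), every sparse $u$ satisfies
\begin{equation}\label{tilt}
|\langle Du,\mE(h)\rangle_n-u^Th|\le o(1)\|u\|\|h\| .
\end{equation}
Let $C_1\ge2$ be a constant chosen below. We then take $c_\delta$ so small that $C_1d$ is small; the other constants do not depend on $C_1$. Suppose that $M_{\mE(h)}$ has a unique global minimizer $\theta(h)$ for every $\|h\|\le C_1d$. By compactness of $\Theta$, $\theta(h)$ is continuous in $h$.

Take $\|h\|=C_1d$. Let $z$ belong to the stationary state of $\theta(h)$, and put $\Delta=\theta(h)-\theta^o$ and $U=S_0\cup A\cup B\{\theta(h),z\}$. Lemma~\ref{lem:stat} gives $\|\Delta\|+\lambda|U\setminus S_0|^{1/2}\le C\|h\|$. So \eqref{lin} and \eqref{tilt} yield
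\begin{equation}\label{steer}
\|(\mR\Delta+z-h)_U\|\le\|h\|\,\omega(\|h\|).
\end{equation}
We have $\|z_A\|\le d\le\|h\|/2$, and $\|z_S\|\le o(1)\|h\|$ by \eqref{zS}. Restricting \eqref{steer} to $S\cup A$ therefore gives $\|\Delta\|\ge c\|h\|$. Taking the inner product with $\Delta$, which is supported on $U$, and using \eqref{zS}, we get
\[
h^T\Delta\ge\|\Delta\|^2/K-\|h\|^2\omega(\|h\|)\ge c\|h\|^2 .
\]

Choose $t\in(0,1)$ at which $w$ is differentiable and $w'(t)\le-\kappa+\delta/2$. Let $\theta^\dagger$ equal $\lambda t$ on $A$ and $\theta^o$ elsewhere, so that $\|\theta^\dagger-\theta^o\|\le3d$. On the sphere $\|h\|=C_1d$,
\[
h^T\{\theta(h)-\theta^\dagger\}\ge c\|h\|^2-3d\|h\|>0
\]
once $C_1>3/c$. By (F2), some $h$ in the ball has $\theta(h)=\theta^\dagger$ on $S\cup A$.

Let $u$ be a unit vector supported on $S_0\cup A$ with $u^T(\mR-\kappa I_A)u\le-\delta$. It is sparse, since $\lambda^2|A|\le d^2$. The point $\theta(h)$ is an interior minimizer, and its coordinates in $S\cup A$ are nonzero. So the first derivative along $u$ vanishes. Use Lemma~\ref{lem:loss}(b), Taylor's formula for the penalty on $A$, and concavity of the penalty on $S\setminus A$. As $x\to0$ with $n$ fixed,
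\[
\limsup_{x\to0}\frac{M_{\mE(h)}\{\theta(h)+xu\}-M_{\mE(h)}\{\theta(h)\}}{x^2/2}\le-\delta/2+\omega(C_1d)<0 .
\]
This contradicts minimality and proves (c).

(d) Since $\lambda\gg n^{-1/2}$, part (b) shows that $\hat\theta(\mE)$ is well defined with probability tending to one. By (a), $\|\hat\theta(\mE)-\theta^o\|=o_p(n^{-1/2})$. The leading term in the expansion of Lemma~\ref{lem:oracle} is an average of independent centered variables with variance $\varphi a^T\mR_{S_0S_0}^{-1}a\ge c$ and bounded third moments. Lyapunov's theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
A state with a wrong sign, or with $\Lambda\le1/(2K)$, has a nonempty exposed set. So Lemma~\ref{lem:state} applies to all states in the definitions of $\rsel$ and $\rho_n(\pm\delta)$.

\emph{Part (a).} Lemma~\ref{lem:state}(a) gives $\rsel\ge c\lambda$. Change one null coordinate of $\theta^*$ to $\lambda$, and take $z_j=0$ at the other null coordinates. This state shows that $\rsel\le C\lambda$, which tends to zero.

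Fix $0<\delta<1$. Suppose that a perturbation of size $\epsilon\le c_\delta$ creates a stationary point with a wrong sign. Lemmas~\ref{lem:corr}(a) and~\ref{lem:state}(b) give $\rsel\le\{1+\delta+o(1)\}\epsilon$. Conversely, apply Lemmas~\ref{lem:state}(b) and~\ref{lem:corr}(b) to states that nearly attain $\rsel$. This gives $\esel\le\{1+\delta+o(1)\}\rsel$. As $\delta$ is arbitrary, (a) follows.

\emph{Part (b), upper bound.} Take a state with $\Lambda\le-\delta$ and $\Gamma\le(1+\delta/8)\rho_n(-\delta)$, and transfer it to the center $\theta^o$ by Lemma~\ref{lem:state}(b). For $j\in B\setminus\{0\}$, move $\theta_j$ slightly toward zero if it is nonzero, and slightly in the direction of $z_j$ if it is zero. Update $z_j$ accordingly. We can arrange that $w$ is differentiable at each new value $|\theta_j|/\lambda>0$. Since $w'$ is left-continuous and $w'(t)\to-\kappa$ as $t\downarrow0$, the changes in $\Lambda$ and $\Gamma_o$ can be made arbitrarily small. We obtain a state with $\Lambda\le-\delta/2$ and $\Gamma_o\le(1+\delta/4)\rho_n(-\delta)$.

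By Lemma~\ref{lem:corr}(b), used with $\delta/4$, its point $\theta$ is an interior stationary point for a perturbation of size at most $(1+\delta)\rho_n(-\delta)$. The restriction of $M_\mE$ to the coordinates in $B$ is twice differentiable at $\theta$. By Lemmas~\ref{lem:loss}(b) and~\ref{lem:state}(a), its Hessian has an eigenvalue at most $-\delta/2+\omega(c_\delta)<0$. So $\theta$ is not a minimizer, and a global minimizer is a second stationary point.

\emph{Part (b), lower bound.} Let $\epsilon=\|\mE\|_n\le\min\{(1-\delta)\rho_n(\delta),c_\delta\}$. We first show that every stationary point $\theta$ of $M_\mE$ is a strict local minimizer. If its exposed set is empty, then $\Lambda(\theta,z)\ge\delta$. Otherwise Lemma~\ref{lem:corr}(a), used with $\delta/2$, and Lemma~\ref{lem:state}(b) produce a state with $\Gamma\le(1+\delta)\epsilon<\rho_n(\delta)$. That state has $\Lambda>\delta$. Enlarging $B$ can only lower $\Lambda$, so $\Lambda(\theta,z)\ge\Lambda(\theta,\bar z)\ge\delta-o(1)$. In both cases, Lemmas~\ref{lem:loss}(b) and~\ref{lem:stat} show that
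\[
Q=\nabla^2L_\mE(\theta)+\diag\{0,w'(|\theta_1|/\lambda),\dots,w'(|\theta_p|/\lambda)\}
\]
is positive definite on the coordinates in $B=B(\theta,z)$. The right derivative of $w$ is at least its left derivative. Hence, as $v\to0$ with $n$ fixed,
\[
M_\mE(\theta+v)-M_\mE(\theta)\ge\sum_{j\notin B}(\lambda-|z_j|)|v_j|+\tfrac12v^TQv-o(\|v\|^2).
\]
The coefficients $\lambda-|z_j|$ are positive, so the sum dominates all quadratic terms that involve a coordinate outside $B$. Thus $\theta$ is a strict local minimizer.

To deduce uniqueness, consider the Moreau envelope
\[
F(x)=\min_{\theta\in\Theta}\{M_\mE(\theta)+K\|\theta-x\|^2\},\qquad x\in\mathbb R^{p+1}.
\]
The inner problem is strongly convex because $2K>\kappa$. Its minimizer $T(x)$ is thus unique and continuous in $x$. So $F$ is $C^1$, with $\nabla F(x)=2K\{x-T(x)\}$, and it is coercive. By convexity of the inner problem, $T(x)=x$ exactly when $x$ is stationary for $M_\mE$.

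Let $\theta$ be such a point and let $x$ be near $\theta$. Then $T(x)$ is near $\theta$, so
\[
F(x)=M_\mE\{T(x)\}+K\|T(x)-x\|^2\ge M_\mE(\theta)=F(\theta),
\]
with equality only if $x=T(x)=\theta$. Every critical point of $F$ is therefore a strict local minimizer. By (F3), there is only one.

\emph{Comparison with $d_n$.} Let a state have $\Lambda\le\delta$ and exposed set $A$. By \eqref{exposed}, the least eigenvalue of $\mR-\kappa I_A$ on $B$, and hence on $S_0\cup A$, is at most $\delta+2\lambda/\zeta\le2\delta$. So $d_n(2\delta)\le\nu(A)\le C\Gamma$.

Conversely, let $A$ attain $d_n(-\delta)$. Put $\theta_j=0$ and $z_j=\lambda$ on $A$, $\theta_j=\theta_j^*$ off $A$, and $z_j=0$ at the remaining null coordinates. This state has $B=S_0\cup A$, $\Lambda\le-\delta$ and $\Gamma\le C\{\nu(A)+b_n\}\le C\,d_n(-\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Let $N$ be the set of null indices. If $\kappa<\lambda_{\min}(H)$, then $\mR-\kappa I_N$ is positive definite. For small $\delta$, any set in the definition of $d_n(\delta)$ must then meet $S$, so $d_n(\delta)\ge\zeta$. If $\kappa>\lambda_{\min}(H)$, then $\mR-\kappa I_N$ has a negative eigenvalue, so $d_n(-\delta)\le\lambda\sqrt p$ for small $\delta$. Theorem~\ref{thm:order} gives the stated orders.

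For the last claim, note that $\rho_n(\delta)\le\rho_n(0)\le\rho_n(-\delta)$. By Theorem~\ref{thm:exact}, it suffices to show that $\rho_{n_k}(-\delta_k)/\rho_{n_k}(\delta_k)\to1$ whenever $n_k\to\infty$ and $\delta_k\downarrow0$. Both terms have order $\lambda$, and we may pass to subsequences.

Take states that attain $\rho_{n_k}(\delta_k)$ up to $o(\lambda)$. By Lemma~\ref{lem:state}(a), we may assume that their set $B$ is constant, that $(\theta-\theta^*)/\lambda\to v$, and that $z/\lambda\to y$. Then $S_0\subset B$, $y_{S_0}=0$ by \eqref{zS}, and
\[
\rho_{n_k}(\delta_k)/\lambda\to\ell:=\|\mG^{-1/2}(\mR v+y)\| .
\]
For $0\le t<1$, let $Q_t$ be $\mR_{BB}$ with $w'\{(1-t)|v_j|\}$ added to the diagonal entry of each $j\in B\cap N$. Then $\lambda_{\min}(Q_0)\le0$ and $Q_t\preceq Q_0$.

We claim that $\lambda_{\min}(Q_t)<0$ for $t>0$. Otherwise $Q_t$ and $Q_0$ are positive semidefinite, and $Q_0u=0$ for some $u\ne0$. Since $w'$ is strictly increasing and $u^TQ_tu\ge0$, we have $u_j=0$ for every $j\in N$ with $v_j\ne0$. Put $A=\{j\in B\cap N:v_j=0\}$. Then $\mR-\kappa I_A$ is singular on $S_0\cup A$. This makes $\kappa$ an eigenvalue of $H_{AA}$, which was excluded.

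Now take the states with $\theta=\theta^*+(1-t)\lambda v$, and with $z_j=\lambda y_j$ at the null coordinates where $v_j=0$. For large $k$ they have $\Lambda\le\lambda_{\min}(Q_t)\le-\delta_k$. Their values of $\Gamma/\lambda$ tend to $\ell$ when first $k\to\infty$ and then $t\downarrow0$. Hence $\limsup_k\rho_{n_k}(-\delta_k)/\lambda\le\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iso}]
The matrices $\mR$ and $\mG$ are block diagonal with respect to $S_0$ and the null indices. Their null blocks are $\{\eta+o(1)\}I$ and $\{\gamma^2+o(1)\}I$. Let $f(t)=\eta t+w(t)$. A null index $j\in B$ contributes $\{1+o(1)\}\lambda^2f(|\theta_j|/\lambda)^2/\gamma^2$ to $\Gamma^2$. If the exposed set meets $S$, then $\Gamma\ge c\zeta\gg\lambda$ by Lemma~\ref{lem:state}(a). So every state with a nonempty exposed set has
\[
\Gamma\ge\{1-o(1)\}\lambda\min f/\gamma .
\]

Conversely, change one null coordinate of $\theta^*$ to $\lambda t$ with $t>0$, and take $z_j=0$ at the other null coordinates. This state has a wrong sign, $\Gamma=\lambda f(t)/\gamma+o(\lambda)$ and $\Lambda\le f'(t)+o(1)$. Hence $\rsel/\lambda\to\min f/\gamma$.

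If $\kappa>\eta$, the least minimizer $t^*$ of the convex function $f$ is positive, and $f'(t)<0$ for $t<t^*$. For such $t$ and all small $\delta$, we get $\rho_n(-\delta)\le\lambda f(t)/\gamma+o(\lambda)$. Let $t\uparrow t^*$ and apply Theorem~\ref{thm:exact}. If $\kappa<\eta$, then $d_n(\delta)\ge\zeta$ for small $\delta$. Since $\zeta\le K$, Theorem~\ref{thm:order}(b) gives the last claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bastounis et~al.(2023)]{BCH23}
Bastounis, A., Cucker, F. and Hansen, A.~C. (2023). When can you trust feature selection? II: On the effects of random data on condition in statistics and optimisation. arXiv:2312.11429.

\bibitem[Berk et~al.(2023)]{BBH23}
Berk, A., Brugiapaglia, S. and Hoheisel, T. (2023). LASSO reloaded: a variational analysis perspective with applications to compressed sensing. \emph{SIAM J. Math. Data Sci.} 5. arXiv:2205.06872.

\bibitem[Blanchet et~al.(2019)]{BKM19}
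Blanchet, J., Kang, Y. and Murthy, K. (2019). Robust Wasserstein profile inference and applications to machine learning. \emph{J. Appl. Probab.} 56, 830--857.

\bibitem[Breheny and Huang(2011)]{BH11}
Breheny, P. and Huang, J. (2011). Coordinate descent algorithms for nonconvex penalized regression, with applications to biological feature selection. \emph{Ann. Appl. Statist.} 5, 232--253.

\bibitem[Breiman(1996)]{B96}
Breiman, L. (1996). Heuristics of instability and stabilization in model selection. \emph{Ann. Statist.} 24, 2350--2383.

\bibitem[Chao and Dobriban(2023)]{CD23}
Chao, P. and Dobriban, E. (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.

\bibitem[Cui et~al.(2024)]{CHNS24}
Cui, Y., Hoheisel, T., Nghia, T.~T.~A. and Sun, D. (2024). Lipschitz stability of least-squares problems regularized by functions with $\mathcal C^2$-cone reducible conjugates. arXiv:2409.13118.

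\bibitem[Dontchev et~al.(2003)]{DLR03}
Dontchev, A.~L., Lewis, A.~S. and Rockafellar, R.~T. (2003). The radius of metric regularity. \emph{Trans. Amer. Math. Soc.} 355, 493--517.

\bibitem[Fan and Li(2001)]{FL01}
Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 1348--1360.

\bibitem[Fan and Lv(2011)]{FLv11}
Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. \emph{IEEE Trans. Inform. Theory} 57, 5467--5484.

\bibitem[Fan et~al.(2014)]{FXZ14}
Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Ann. Statist.} 42, 819--849.

\bibitem[Feng and Zhang(2019)]{FZ19}
Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression. \emph{Ann. Statist.} 47, 3069--3098.

\bibitem[Feng et~al.(2013)]{FLY13}
Feng, Y., Li, T. and Ying, Z. (2013). Likelihood adaptively modified penalties. arXiv:1308.5036.

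\bibitem[Loh and Wainwright(2015)]{LW15}
Loh, P.-L. and Wainwright, M.~J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.} 16, 559--616.

\bibitem[Loh and Wainwright(2017)]{LW17}
Loh, P.-L. and Wainwright, M.~J. (2017). Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.} 45, 2455--2482.

\bibitem[Maurya and Honorio(2022)]{MH22}
Maurya, D. and Honorio, J. (2022). A theoretical study of the effects of adversarial attacks on sparse regression. arXiv:2212.11209.

\bibitem[Rockafellar(1970)]{R70}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Struwe(2008)]{S08}
Struwe, M. (2008). \emph{Variational Methods}, 4th ed. Springer.

\bibitem[Tibshirani(1996)]{T96}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. B} 58, 267--288.

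\bibitem[Vershynin(2018)]{V18}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Zhang(2010)]{Z10}
Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.} 38, 894--942.

\bibitem[Zhang and Zhang(2012)]{ZZ12}
Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.} 27, 576--593.

\bibitem[Zhang et~al.(2019)]{ZMSX19}
Zhang, R., Mei, Y., Shi, J. and Xu, H. (2019). Robustness and tractability for non-convex M-estimators. arXiv:1906.02272.

\end{thebibliography}

\end{document}
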